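# Tight Bounds on the Size of Benders Master Problems for Insuring Critical Paths in Bounded-Width Networks

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how large a Benders master problem must be to give a nearly correct bound for the stochastic task insurance problem on networks of bounded width. We let each scenario contribute $N$ arbitrary valid inequalities and its own $r$ binary and $q$ continuous variables. For a project with $m$ tasks and any nondecreasing penalty functions, the deciding quantity is $2^r(q+1)\ln(m+N)$. If it is below a small multiple of $m$, then no master problem improves on a fractional relaxation. If it is above a large multiple of $m$, and $N$ exceeds a fixed power of $m$, then some master problem attains the optimal value. Both statements hold on every instance, up to additive errors that are small when tasks have comparable durations and costs. In the worst case, a polynomial number of cuts therefore requires $\Theta(m/\ln m)$ continuous variables per scenario if only these are added, but just $\log_2 m-\log_2\ln m+O(1)$ binary variables. Unbounded integer variables can reduce the latter number by a factor of at most $O(\ln\ln m)$.

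*Key words:* project management; stochastic integer programming; Benders decomposition; extended formulations; lower bounds

## 1. Introduction

In this paper, we study the limits of decomposition for the stochastic task insurance problem (STIP) of Shen, Smith, and Ahmed (2010). A manager pays to insure some tasks of a project before their durations are known, and is then penalized according to the length of the critical path.

Shen et al. remove every second-stage variable from the master problem. For nonconvex penalties, they first use the reformulation-linearization technique (RLT) to relax the binary variables that select a segment of the penalty function. What remains is a binary program in the insurance decisions, with one value variable per scenario. They derive exponentially many alternative cuts and leave their comparison to future research.

At the other extreme, the extensive form needs no cuts, but carries a variable for every node in every scenario. We ask what can be achieved between these extremes. How many variables, and of which kind, must be returned to the master problem before polynomially many cuts suffice?

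Much research seeks stronger cuts in the original variables, including that of Magnanti and Wong (1981), Laporte and Louveaux (1993), and recently Fang et al. (2026). Chen and Luedtke (2022) show that all Lagrangian cuts together give the dual bound of Carøe and Schultz (1999) when the master problem is relaxed to a linear program. This does not limit a binary master problem, which eventually reaches the optimal value.

The closest lower bounds concern formulation size. Jeroslow (1975) and Kaibel and Weltge (2015) prove that certain sets need exponentially many inequalities in exact integer formulations without additional variables. Cevallos et al. (2018) allow additional variables and approximation, but they count all integer variables. Here the $m$ first-stage binary variables come for free, and a compact formulation exists. Dadush and Tiwari (2020) and Dey et al. (2023) bound the size of branching trees over a given linear relaxation. We know of no earlier tight trade-off among additional integer variables, continuous variables, and inequalities.

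Our contributions, all for networks of bounded width, are as follows. First, we prove that a master problem in which $2^r(q+1)\ln(m+N)$ is a small multiple of $m$ gains essentially nothing over a fractional relaxation. This holds for every choice of cuts and auxiliary variables, provided that each scenario is modeled separately. Second, we prove that this bound is tight up to a constant factor for every $r$ and $q$, once $N$ exceeds a fixed power of $m$. Thus one additional binary variable is worth as much as doubling the number of continuous variables or squaring the number of cuts. Third, we extend the lower bound, with a weaker dependence on $r$, to general integer variables.

The proofs use several known ideas. The lower bound builds on the rectangle method for linear decision lists (Chattopadhyay et al. 2020). Our treatment of unbounded integer variables follows parametric integer programming (Kannan 1992, Eisenbrand and Shmonin 2008). The construction adapts the approximate counting circuits of Ajtai (1983) and an induction that Newman (2002) uses for bounded-width branching programs.

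In §2, we define the master problems under study. In §3, we prove the two bounds and apply them to chance constraints. In §4, we obtain the worst-case thresholds from a two-scenario family, and we conclude in §5.

## 2. Problem Statement and Enlarged Master Problems

Consider an acyclic network with topologically ordered nodes $0,\dots,n$ and a set $\mathcal A$ of $m\ge2$ arcs. Every node and arc lies on a path from $0$ to $n$. The *width* of the network is the least number of such paths that cover all arcs.

Insuring arc $a$ costs $c_a\in[0,\bar c]$ and is indicated by $x_a=1$. Scenario $s$, from a finite set $\Omega$, has probability $p^s$. In this scenario, arc $a$ takes time $g^s_a$ if insured and $d^s_a$ otherwise, where $0\le g^s_a\le d^s_a\le\delta$. Let $\psi^s(x)$ be the critical path length. The penalty $\Theta^s$ is any nondecreasing function, with $\Theta^s(t)=\Theta^s(0)$ for $t<0$. We write
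$$T^s=\psi^s(0),\qquad R^s=\Theta^s(T^s)-\Theta^s(0),\qquad \bar R=\sum_s p^sR^s.$$

For $\bar x\in[0,1]^{\mathcal A}$, let $\check\psi^s(\bar x)$ be the minimum of $\mathbb E\psi^s(X)$ over random binary vectors $X$ with mean $\bar x$. This is the convex envelope of the values of $\psi^s$ at binary points. For a time shift $\tau$, define
$$\mathrm{OPT}(\tau)=\min_{x\in\{0,1\}^{\mathcal A}}\Big\{cx+\sum_s p^s\,\Theta^s(\psi^s(x)+\tau)\Big\},$$
$$\mathrm{REL}(\tau)=\inf_{\bar x\in[0,1]^{\mathcal A}}\Big\{c\bar x+\sum_s p^s\,\Theta^s(\check\psi^s(\bar x)+\tau)\Big\}.$$
The value of the STIP is $\mathrm{OPT}(0)$. For convex penalties, Jensen's inequality shows that $\mathrm{REL}(0)$ is at most the Lagrangian dual bound.

A *scenario model of size* $(r,q,N)$ is a system of at most $N\ge 1$ linear inequalities, with arbitrary real coefficients, in $x$, a value variable $\eta_s$, at most $q$ continuous variables $u$, and at most $r$ integer variables $z$. It is *valid* at a binary point $x$ if it has a solution there with $\eta_s\le\Theta^s(\psi^s(x))$. Let $G^s(x)$ be the infimum of $\eta_s$ over its solutions at $x$. Given a valid model for each scenario, the master problem yields
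$$\mathrm{LB}=\min_{x\in\{0,1\}^{\mathcal A}}\Big\{cx+\sum_s p^sG^s(x)\Big\}.\tag{1}$$

We also permit locally valid models. A binary tree with $B$ leaves may first divide the binary points, using an arbitrary linear inequality in $x$ at each inner node. Each leaf has its own scenario models, which need to be valid only at the points of that leaf. In (1), $G^s(x)$ then refers to the leaf containing $x$.

We measure a model by its *size index*
$$\sigma=\begin{cases}2^r(q+1)\ln(m+N)&\text{if }z\text{ is binary},\\ 2^r\big[(q+1)\ln(m+N)+r\ln U\big]&\text{if each }z_i\text{ ranges over at most }U\text{ consecutive integers},\\ (r+1)^{c_1r}(q+1)\ln(m+N)&\text{if }z\text{ is unrestricted},\end{cases}\tag{2}$$
where $c_1$ is an absolute constant fixed in Appendix A.

**Remark 1.** The expectation-based master problems of Shen et al. have $r=q=0$ and $B=1$, whichever of their cuts are used. Retaining RLT variables, segment indicators, or selected event times increases $q$ or $r$. We place no limit on the effort spent solving (1). We do not cover auxiliary variables shared between scenarios, or cuts whose validity depends on several scenarios jointly.

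## 3. Bounds on the Size of the Master Problem

We prove the lower bound in §3.1, give a matching construction in §3.2, and treat chance constraints in §3.3.

### 3.1. Lower Bound

**Theorem 1.** *For every $w$ and $\epsilon\in(0,1)$, there is $\gamma>0$ with the following property. On every instance of width at most $w$, every master problem of §2 with $\ln B+\sigma\le\gamma m$ satisfies*
$$\mathrm{LB}\le\mathrm{REL}(\epsilon\delta m)+\epsilon(\bar cm+\bar R).$$

The constant $\gamma$ does not depend on the penalties or on the number of scenarios. The idea is to round a fractional plan at random. If a small model often assigns a high penalty to the rounded plan, then it does so throughout a large product set. However, every large product set contains a plan with a short critical path.

A set $Y\subseteq\{0,1\}^{\mathcal A}$ has *cover complexity* at most $D$ if it is a union of at most $e^D$ sets, each consisting of the binary solutions of at most $D/\ln(m+2)$ linear inequalities. Strict and weak inequalities are interchangeable here, because the cube is finite.

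**Proposition 1.** *There is an absolute constant $c_0$ such that, for every scenario model and every $t\in\mathbb R$, the set of binary $x$ at which the model has no solution with $\eta_s\le t$ has cover complexity at most $c_0\sigma$.*

*Proof.* See Appendix A. □

Fix $\bar x\in[0,1]^{\mathcal A}$, and let $P$ be the product distribution on the cube with mean $\bar x$. Color the arcs with $k\le m$ colors, and write $x=(x^1,\dots,x^k)$ and $P=P_1\times\dots\times P_k$ accordingly. A *box* is a set $V=V_1\times\dots\times V_k$, where $V_i$ is any set of values of $x^i$. Its *deficit* is $\max_i\ln(1/P_i(V_i))$.

**Proposition 2.** (a) *Some leaf of the branching tree contains a box of deficit at most $\ln B$.*

(b) *Suppose that $V$ is a box of deficit at most $\Delta$, that $Y$ has cover complexity at most $D$, and that $P(Y\mid V)\ge\epsilon$. Then $Y\cap V$ contains a box of deficit at most $\Delta+\ln(1/\epsilon)+6D$.*

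*Proof.* See Appendix B. □

The width enters through the next statement.

**Proposition 3.** *For every $w$ and $\epsilon>0$, there is $k$ such that the arcs of any network of width at most $w$ can be partitioned into groups of at most $k$ arcs, with the following property. Let $X$ be any random binary vector, and obtain $X'$ by sampling each group independently from its marginal distribution under $X$. Then, in every scenario,*
$$\mathbb E\psi^s(X')\le\mathbb E\psi^s(X)+\epsilon\delta m.$$

*Proof.* See Appendix C. □

*Proof of Theorem 1.* Fix $\bar x$, and apply Proposition 3 with $\epsilon/2$. Using at most $\min\{k,m\}$ colors, give the arcs of each group distinct colors. Let $m_i$ be the number of arcs of color $i$.

Suppose that a function $F(x^i)$ changes by at most one when one coordinate changes. The bounded differences inequality (McDiarmid 1989) states that $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2m_i/8}$ under $P_i$, for all real $\lambda$. By Jensen's inequality and the best choice of $\lambda$,
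$$\big|\mathbb E[F\mid W_i]-\mathbb EF\big|\le\sqrt{m_i\Delta/2}\qquad\text{whenever }P_i(W_i)\ge e^{-\Delta}.\tag{3}$$
Set $\Delta=\epsilon^2m/(2k)$. Then $\sum_i\sqrt{m_i\Delta/2}\le\sqrt{km\Delta/2}=\epsilon m/2$.

We claim that, for each $s$, every box $W$ of deficit at most $\Delta$ contains a point $x$ with
$$\psi^s(x)\le\check\psi^s(\bar x)+\epsilon\delta m.\tag{4}$$
Let $X$ attain $\check\psi^s(\bar x)$, and form $X'$ as in Proposition 3. Arcs of one color lie in different groups, so the color-$i$ part of $X'$ has distribution $P_i$. Apply (3) with $F$ equal to the Hamming distance to $W_i$, and sum over $i$. This shows that $X'$ can be moved into $W$ by changing at most $\epsilon m/2$ coordinates in expectation. Each change alters $\psi^s$ by at most $\delta$, which proves (4).

Now choose
$$\gamma=\frac{\epsilon^2}{2k\,(1+\ln(1/\epsilon)+6c_0)}.$$
Because $\sigma\ge1$, the hypothesis gives $\ln B+\ln(1/\epsilon)+6c_0\sigma\le\Delta$. Take the leaf and the box $V$ of Proposition 2(a). Let $t_s=\Theta^s(\check\psi^s(\bar x)+\epsilon\delta m)$, and let $Y^s$ be the set of points at which this leaf's model has no solution with $\eta_s\le t_s$.

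If $P(Y^s\mid V)\ge\epsilon$, then Propositions 1 and 2(b) give a box of deficit at most $\Delta$ in $Y^s\cap V$. By (4), this box contains a point whose true penalty is at most $t_s$, contradicting validity. Therefore
$$P(Y^s\mid V)<\epsilon\qquad\forall s\in\Omega.\tag{5}$$

On $V$, validity gives $G^s\le\Theta^s(T^s)\le t_s+R^s$, so $\mathbb E[G^s\mid V]\le t_s+\epsilon R^s$. Applying (3) to the cost of each color gives $\mathbb E[cx\mid V]\le c\bar x+\epsilon\bar cm$. The minimum in (1) is at most the conditional expectation of its objective. Taking the infimum over $\bar x$ completes the proof. □

### 3.2. Matching Construction

**Theorem 2.** *For every $w$ and $\epsilon\in(0,1)$, there is an integer $C$ with the following property. Consider an instance of width at most $w$, and integers $r,q\ge0$ and $N\ge m^C$ such that $2^r(q+1)\ln N\ge Cm$. Then each scenario has a model of size $(r,q,N)$ with binary $z$ that is valid at all binary points and satisfies*
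$$G^s(x)\ge\Theta^s(\psi^s(x)-\epsilon T^s)-\epsilon R^s\qquad\forall x\in\{0,1\}^{\mathcal A}.\tag{6}$$
*Hence $\mathrm{LB}\ge\mathrm{OPT}(-\epsilon\delta m)-\epsilon\bar R$, with $B=1$. If $q=0$, the terms $\epsilon R^s$ and $\epsilon\bar R$ can be omitted.*

We first express the critical path length approximately as an average of functions of few decisions.

**Proposition 4.** *For every $w$ and $\theta>0$, there is $k$ such that each scenario of a network of width at most $w$ admits a random function $\varphi:\{0,1\}^{\mathcal A}\to[0,T^s]$ with two properties. Every realization depends on at most $k$ coordinates, and $|\mathbb E\varphi(x)-\psi^s(x)|\le\theta T^s$ for all $x$.*

*Proof.* See Appendix D. □

The maximum of many sample averages of $\varphi$ is never much too small, but it is occasionally too large. The binary variables let the master problem choose among several such maxima, and so avoid the overestimates.

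*Proof of Theorem 2.* We drop the index $s$ and scale time so that $T=1$; the case $T=0$ is trivial. Let $L=\lceil5/\epsilon\rceil$ and $\theta=1/L$, and take $k$ and $\varphi$ from Proposition 4. Define
$$r'=\min\{r,\lfloor\log_2m\rfloor\},\quad K=2^{r'},\quad Q=\min\{m,\max\{1,\lfloor q/L\rfloor\}\},\quad b=\Big\lfloor\frac{\ln N}{2k}\Big\rfloor.$$
Either $KQ\ge m/2$ or $KQ\ge2^r(q+1)/(2L)$. For sufficiently large $C$, we therefore have
$$\theta^3b\ge\max\{\ln m,\,2\ln4\},\qquad\theta^3bKQ\ge2(m+1).\tag{7}$$

*Step 1 (sampling).* For $\kappa\in\{0,1\}^{r'}$, $j=1,\dots,Q$, and $\beta=1,\dots,K$, let $\Phi_{\kappa j\beta}$ be the average of $b$ copies of $\varphi$, with all copies independent. Let $Z_{\kappa j}=\max_\beta\Phi_{\kappa j\beta}$. We claim that some realization satisfies both of the following at every binary $x$:

(i) For every $\kappa$, at most $\theta Q$ indices $j$ have $Z_{\kappa j}(x)<\psi(x)-2\theta$.

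(ii) For some $\kappa$, at most $\theta Q$ indices $j$ have $Z_{\kappa j}(x)>\psi(x)+2\theta$.

Fix $x$. By Hoeffding's inequality, a given $Z_{\kappa j}(x)$ is too small in the sense of (i) with probability at most $e^{-2\theta^2bK}$. It is too large in the sense of (ii) with probability at most $Ke^{-2\theta^2b}\le e^{-\theta^2b}$. Thus (i) and (ii) fail with probabilities at most
$$K2^Qe^{-2\theta^3bKQ}\qquad\text{and}\qquad\big(2^Qe^{-\theta^3bQ}\big)^K,$$
respectively. By (7), each is at most $(4e^{-\theta^3b})^{KQ}\le e^{-m-1}$. A union bound over the $2^m$ points proves the claim. Fix such a realization.

*Step 2 (formulation).* For a binary assignment $\xi$ to some coordinates, let $\operatorname{dist}(x,\xi)$ count the coordinates on which $x$ disagrees with $\xi$. This is affine in $x$, as in the cuts of Laporte and Louveaux (1993). Introduce $z\in\{0,1\}^{r'}$ and continuous variables $u_{j\lambda}\ge0$ for $j\le Q$ and $\lambda=1,\dots,L$. Impose
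$$u_{j\lambda}\ge1-\operatorname{dist}(x,\xi)-\operatorname{dist}(z,\kappa)\tag{8}$$
for all $\kappa,j,\beta,\lambda$ and every assignment $\xi$ to the at most $kb$ coordinates of $\Phi_{\kappa j\beta}$ such that $\Phi_{\kappa j\beta}(\xi)\ge\lambda\theta$. Also impose $\eta\ge\Theta(0)$ and
$$\eta\ge\Theta(0)+\big[\Theta((\lambda-2)\theta)-\Theta(0)\big]\Big(\frac2Q\sum_{j=1}^Qu_{j\lambda}-1\Big)\qquad\forall\lambda.\tag{9}$$

There are at most $L(m^3\sqrt N+m+2)\le N$ inequalities when $C$ is large. If $Q\ge2$, there are $QL\le q$ variables $u$. If $Q=1$, we eliminate them by substituting each of their lower bounds into (9), which does not increase the number of inequalities.

*Step 3 (verification).* At binary $x$ and $z=\kappa$, the least feasible value of $u_{j\lambda}$ is one if $Z_{\kappa j}(x)\ge\lambda\theta$, and zero otherwise.

For validity, choose $\kappa$ as in (ii) and use these least values. If $(\lambda-2)\theta>\psi(x)$, the last factor in (9) is at most $2\theta-1\le0$. Otherwise, the right-hand side is at most $\Theta(\psi(x))$. Hence $\eta=\Theta(\psi(x))$ is feasible.

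For (6), take any solution and let $\lambda=\lfloor\psi(x)/\theta\rfloor-2$. If $\lambda<1$, then $\eta\ge\Theta(0)=\Theta(\psi(x)-5\theta)$. Otherwise, (i) makes the last factor in (9) at least $1-2\theta$, so $\eta\ge\Theta(\psi(x)-5\theta)-2\theta R$. When $Q=1$, and in particular when $q=0$, that factor is at least one. □

**Remark 2.** Theorem 2 shows that Theorem 1 is best possible for binary $z$. Its constants are very large, and we do not propose it as a computational method.

### 3.3. Chance-Constrained Problem

Let $\Theta^s$ be the indicator that a deadline $\mathcal T^s\ge0$ is missed. As in Shen et al., the master problem now minimizes $cx$ subject to the scenario models and a risk constraint $\sum_sp^s\eta_s\le\alpha$.

Assume the hypotheses of Theorem 1. Let $\bar x$ be a fractional plan for which the scenarios with $\check\psi^s(\bar x)+\epsilon\delta m>\mathcal T^s$ have probability at most $\alpha-\sqrt\epsilon$. By (5) and Markov's inequality, a point drawn from $P(\cdot\mid V)$ is feasible for the master problem with probability at least $1-\sqrt\epsilon$. The master bound is therefore at most $(c\bar x+\epsilon\bar cm)/(1-\sqrt\epsilon)$.

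Conversely, under the hypotheses of Theorem 2 with $q=0$, we obtain a relaxation in which every feasible plan meets the deadline $\mathcal T^s+\epsilon T^s$ with probability at least $1-\alpha$.

## 4. Results for a Two-Scenario Family

We now show that the two bounds are far apart on a simple family, so that the threshold between them must actually be crossed.

**Example 1.** Place $h$ triangles in series. Each consists of two consecutive arcs in parallel with a third, so $m=3h$ and the width is two. All insurance costs equal one. There are two equally likely scenarios, both with $\Theta(t)=2t$. The pairs $(d,g)$ are as follows.

| | Each consecutive arc | Third arc |
|---|---|---|
| Scenario 1 | $(1,0)$ | $(1,1)$ |
| Scenario 2 | $(1,0)$ | $(2,0)$ |

With $y=1-x$, one triangle contributes
$$3-y_1-y_2-y_3+\max\{y_1+y_2,1\}+\max\{y_1+y_2,2y_3\}=\frac{7+|y_1+y_2-1|+|y_1+y_2-2y_3|}2$$
to the objective. At binary points the two absolute values have opposite parities, and their sum can equal one. Hence $\mathrm{OPT}(0)=4h$.

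Now let $\bar x=(1/2,\dots,1/2)$. In scenario 1, mix $y=(1,0,0)$ and $(0,1,1)$ equally. In scenario 2, mix $(0,0,0)$ and $(1,1,1)$. Both mixtures have expected length one per triangle, so $\mathrm{REL}(\tau)\le3.5h+2\tau$ for $\tau\ge0$.

**Corollary 1.** *In Example 1, suppose that $N$ and $B$ are bounded by a fixed polynomial in $m$, and that $\mathrm{LB}\ge0.9\,\mathrm{OPT}(0)$. Then, as $m\to\infty$:*

(a) *If $z$ is binary, then $2^r(q+1)=\Omega(m/\ln m)$.*

(b) *If $q$ is fixed and each $z_i$ has a polynomially bounded range, then $r\ge\log_2m-2\log_2\ln m-O(1)$.*

(c) *If $q$ is fixed and $z$ is unrestricted, then $r=\Omega(\ln m/\ln\ln m)$.*

*Conversely, there is an absolute constant $C$ such that, whenever $2^r(q+1)\ge m/\ln m$, some master problem with binary $z$, $B=1$, and $N=m^C$ has $\mathrm{LB}\ge0.99\,\mathrm{OPT}(0)$.*

*Proof.* Here $\delta=2$, $\bar c=1$, $T^s=2h$, and $R^s=4h$. Take $\epsilon=1/200$. If $\ln B+\sigma\le\gamma m$, Theorem 1 gives $\mathrm{LB}\le3.5h+19\epsilon h<3.6h$. Thus $\sigma=\Omega(m)$, and (a)–(c) follow from (2). For the converse, (6) gives $\mathrm{LB}\ge4h-8\epsilon h=3.96h$. □

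**Remark 3.** The same argument shows that, for fixed $r$ and $q$ and $B=1$, certifying 90% of the optimal value takes $e^{\Omega(m)}$ inequalities. Hence no choice among the cuts of Shen et al. gives a subexponential number of iterations, even if a fixed number of unbounded integer variables is added for each scenario.

## 5. Conclusion

For the STIP on networks of bounded width, we have found the worst-case trade-off among cuts, continuous variables, and binary variables in a master problem that models each scenario separately. Once $N$ exceeds a fixed power of $m$, the product $2^r(q+1)\ln N$ must be of order $m$ to obtain a small fixed additive error, and this order suffices for every nondecreasing penalty.

Two questions remain open. For unbounded integer variables, the threshold lies between orders $\ln m/\ln\ln m$ and $\ln m$. For networks of unbounded width, we do not know whether logarithmically many binary variables suffice.

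## Appendix A. Proof of Proposition 1

We need a weak form of a lemma of Goemans (see Radzik 1998).

**Lemma A1.** *The positive values of an affine function on $\{0,1\}^m$ meet at most $(m+2)^3$ dyadic intervals $[2^i,2^{i+1})$.*

*Proof.* List the points with positive values in nondecreasing order of value. Mark $x$ if $(1,x)$ is outside the span of the earlier vectors. At most $m+1$ points are marked. By Cramer's rule, each listed vector is a combination of marked vectors listed no later, with coefficients at most $(m+1)!$ in absolute value. Its value thus lies in $[\nu,(m+2)!\,\nu]$, where $\nu$ is the value of the latest marked point. The number of intervals met is at most $(m+1)(2+\log_2((m+2)!))\le(m+2)^3$. □

Append $\eta_s\le t$ to the model and project out $(\eta_s,u)$. Each extreme ray of the projection cone is determined by its support, which has at most $q+2$ elements. We obtain a system
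$$Az\le b(x)\tag{A1}$$
with $M\le(N+2)^{q+2}$ rows and $b$ affine. Let $Y$ be the set of binary $x$ for which (A1) has no admissible integer solution.

*Binary variables.* A point is in $Y$ exactly when each $z\in\{0,1\}^r$ violates some row. Choosing one row for each $z$ writes $Y$ as a union of at most $M^{2^r}$ sets, each given by $2^r$ inequalities.

*Bounded variables.* Let $\mathcal Z$ be the set of at most $U^r$ admissible vectors. Doignon (1973) proves that if finitely many convex sets in $\mathbb R^r$ have no common integer point, then some $2^r$ or fewer of them have none. For $x\in Y$, apply this to the sets $\operatorname{conv}(\mathcal Z)\cap\{z:A_jz\le b_j(x)\}$. We obtain at most $2^r$ rows that together exclude $\mathcal Z$, and we may assume that each excludes some point.

For each such row $j$, let $z^j$ minimize $A_jz$ among the points of $\mathcal Z$ that it excludes. Every binary $x'$ satisfying all the inequalities $A_jz^j>b_j(x')$ lies in $Y$, and $x$ is such a point. There are at most $(MU^r+1)^{2^r}$ systems of this form.

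*Unrestricted variables.* Add $2r$ bounds on $z$ that are so large that $Y$ is unchanged, and include them in $M$. Then (A1) defines a possibly empty polytope $\Pi(x)$. The flatness theorem (Kannan and Lovász 1988) gives an integer $\omega=O(r^2)$ with the following property: on any nonempty compact convex subset of $\mathbb R^{r''}$ without integer points, $1\le r''\le r$, some nonzero integer linear form varies by at most $\omega$.

We cover $Y$ by induction on the number of integer variables. With none, $Y$ is a union of $M$ sets given by single inequalities. In general, Farkas' lemma similarly covers the points with $\Pi(x)=\varnothing$ by at most $(M+1)^{r+1}$ such sets.

For any other $x\in Y$, choose a primitive integer form $\pi$ that varies by at most $\omega$ on $\Pi(x)$. Let $J$ and $J'$ be optimal bases for maximizing and minimizing it, so that $\pi=yA_J$ and $-\pi=y'A_{J'}$ with $y,y'\ge0$. Define the affine maps
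$$v(x')=A_J^{-1}b_J(x'),\qquad \zeta(x')=b_{J'}(x')-A_{J'}v(x').$$
For every $x'$ and every $z\in\Pi(x')$,
$$\pi v(x')-y'\zeta(x')\le\pi z\le\pi v(x').\tag{A2}$$
At $x$ itself, $\zeta(x)\ge0$ and $y'\zeta(x)\le\omega$.

Classify these points $x$ by $J$, $J'$, and the dyadic interval of each entry of $\zeta(x)$, treating zero separately. Lemma A1 gives at most $M^{2r}((m+2)^3+1)^r$ classes. In each class, fix the $\pi$ and $y'$ of one member. All members then satisfy $y'\zeta(x)\le2\omega$.

By rounding down coefficients, write $\pi v(x)=\lambda(x)+\rho(x)$, where $\lambda$ is affine with integer coefficients and $0\le\rho<m+1$ on the cube. Subdivide the class by $i=\lfloor\rho(x)\rfloor$. By (A2), the three inequalities
$$y'\zeta(x)\le2\omega,\qquad i\le\rho(x)<i+1\tag{A3}$$
force every integer point of $\Pi(x)$ to satisfy $\pi z=\lambda(x)+i-l$ for some $l\in\{0,\dots,2\omega\}$.

After a unimodular change of variables, each of these equations turns (A1) into a bounded system with $M$ rows, one fewer integer variable, and an affine right-hand side. Let $Y_l$ be its infeasible set. A binary point satisfying (A3) is in $Y$ exactly when it is in every $Y_l$. We therefore intersect (A3) with one set from the cover of each $Y_l$, in all possible ways.

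Let $H_r$ bound the number of inequalities per set, and let $D_r$ bound the logarithm of the number of sets. We have shown that we may take
$$H_r=3+(2\omega+1)H_{r-1},\qquad D_r=O(r\ln(m+M))+(2\omega+1)D_{r-1},$$
with $H_0=1$ and $D_0=\ln (M+1)$. Both $H_r$ and $D_r/\ln(m+M)$ are at most $(r+1)^{O(r)}$. This fixes $c_1$, and in all three cases the cover complexity is $O(\sigma)$. □

## Appendix B. Proof of Proposition 2

(a) We descend from the root while maintaining a box, initially the whole cube. At a node, write the branching inequality as $\sum_i\ell_i(x^i)\le t$. Let $f$ be the fraction of the node's leaves that lie on its satisfied side. For each $i$, choose a quantile $t_i$ such that
$$P_i(\ell_i\le t_i\mid V_i)\ge f,\qquad P_i(\ell_i\ge t_i\mid V_i)\ge1-f.$$
If $\sum_it_i\le t$, restrict every $V_i$ to $\ell_i\le t_i$ and move to the satisfied side. Otherwise, restrict every $V_i$ to $\ell_i\ge t_i$ and move to the other side. The leaf fractions along the descent multiply to $1/B$.

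(b) Some set $Y_0$ in the cover has $P(Y_0\mid V)\ge\epsilon e^{-D}$. Write it as $\{x:\ell_j(x)>0,\ j=1,\dots,H\}$, where $H\le D/\ln(m+2)$. If $H=0$, take $V$ itself. Otherwise, Lemma A1 gives numbers $\nu_j>0$ such that
$$Y'=\{x:\nu_j\le\ell_j(x)<2\nu_j\ \ \forall j\}$$
has $P(Y'\mid V)\ge f:=\epsilon e^{-D}(m+2)^{-3H}$.

Split $\ell_j(x)=\sum_i\ell_{ij}(x^i)$. Define the *type* of $x^i$ as the vector $(\lfloor k\ell_{ij}(x^i)/\nu_j\rfloor)_{j\le H}$. Call a type *rare* if its probability under $P_i(\cdot\mid V_i)$ is less than $f/(k(k+1)^H)$.

When the other colors are fixed, at most $(k+1)^H$ types of $x^i$ are compatible with $x\in Y'$. Given $V$, the probability that $x\in Y'$ and $x^i$ has a rare type is therefore less than $f/k$. Hence some $x\in Y'\cap V$ has no rare type.

Let $W_i$ consist of the elements of $V_i$ with the same type as $x^i$. On the box $W$, each $\ell_j$ differs from $\ell_j(x)$ by less than $\nu_j$, so $W\subseteq Y_0\cap V$. Because $k\le m$, its deficit is at most
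$$\Delta+\ln(1/f)+\ln k+H\ln(k+1)\le\Delta+\ln(1/\epsilon)+6D.\qquad\square$$

## Appendix C. Proof of Proposition 3

*Matrix representation.* Cover the arcs by $w$ paths from $0$ to $n$, which we call *states*, and fix a scenario. For each *step* $j=0,\dots,n-1$, define a $w\times w$ matrix $M_j(x)$ as follows. If paths $i$ and $i'$ both visit node $j$, entry $(i,i')$ is the duration of the arc on which $i'$ leaves $j$. If path $i$ avoids $j$, entry $(i,i)$ is zero. All other entries are $-\infty$.

Products are taken in the max-plus sense: $(M\otimes M')(i,i')=\max_l\{M(i,l)+M'(l,i')\}$. A sequence of states with finite total weight describes a path that changes between covering paths at common nodes, and every path arises in this way. Thus $\psi(x)$ is the largest entry of $M_0\otimes\dots\otimes M_{n-1}$.

For an interval $I$ of steps, let $M_I$ be the product over $I$. Its *support* $E_I$ is the set of positions of its finite entries, and depends only on the network. Every support contains the diagonal, so $E_I\subseteq E_J$ when $I\subseteq J$.

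Suppose that two adjacent subintervals of $I$ both have support $E=E_I$. Then $E$ is transitive. Its *classes* are the sets of mutually related states. A sequence of states that follows $E$ never returns to a class it has left, and so changes class at most $w-1$ times.

*Choice of groups.* Scale time so that $\delta=1$. Choose an integer $t\ge2$ with $14w/\sqrt t\le\epsilon$, and let $\Lambda=t^{2w^2t^3}$ and $k=w\Lambda$. If $m\le\Lambda$, use a single group. Otherwise, append identity matrices until the number of steps is a multiple of $\Lambda$. There are then at most $2m$ steps.

Divide the steps into consecutive intervals of length $t^l$, and let $\mu_l$ be their average support size. The sequence $\mu_l$ is nondecreasing and at most $w^2$. Hence $\mu_{l+2}-\mu_l\le t^{-3}$ for some even $l<2w^2t^3$.

Call the intervals of lengths $t^l$, $\lambda=t^{l+1}$, and $t^{l+2}$ *cells*, *blocks*, and *sections*. A section is *regular* if all its $t^2$ cells have the same support as the section. At most a $1/t$ fraction of the sections are irregular. Each group consists of the arcs leaving the nodes of one block, and has at most $k$ arcs.

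*Comparison within a section.* For a sequence $\chi$ of states at the block boundaries, consistent with the supports, let $W_{I,\chi}(x)$ be the sum of the corresponding entries of the block matrices in section $I$.

Suppose that $I$ is regular. For a block $\beta$ and a class $\mathcal C$, let $F_{\beta\mathcal C}(x)\in[0,\lambda]$ be the largest entry of $M_\beta(x)$ in $\mathcal C\times\mathcal C$. Every entry of this submatrix is at least $F_{\beta\mathcal C}(x)-2\lambda/t$, because a maximizing path can be rerouted within the first and last cells. Consequently, $W_{I,\chi}$ differs by at most $2\lambda+(w-1)\lambda\le2w\lambda$ from the sum of $F_{\beta\mathcal C}$ over the pairs $(\beta,\mathcal C)$ such that $\chi$ enters and leaves $\beta$ in class $\mathcal C$.

For each $\mathcal C$, these blocks are consecutive. Also, $F_{\beta\mathcal C}$ has the same mean under $X$ and $X'$. Simultaneously for all $\chi$, we obtain
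$$W_{I,\chi}(X')\le\mathbb EW_{I,\chi}(X)+\xi_I,\tag{C1}$$
where, numbering the blocks of $I$ from $1$ to $t$,
$$\xi_I=4w\lambda+2\sum_{\mathcal C}\max_{j\le t}\Big|\sum_{\beta\le j}\big(F_{\beta\mathcal C}(X')-\mathbb EF_{\beta\mathcal C}(X')\big)\Big|.$$
The terms of each inner sum are independent, with variance at most $\lambda^2/4$. Doob's $L^2$ inequality bounds the expectation of each maximum by $\lambda\sqrt t$. Thus $\mathbb E\xi_I\le6w|I|/\sqrt t$. For an irregular section, (C1) holds with $\xi_I=|I|$.

For each fixed $\chi$, we have $\sum_I\mathbb EW_{I,\chi}(X)\le\mathbb E\psi(X)$. Summing (C1) over the sections, maximizing over $\chi$, and taking expectations gives
$$\mathbb E\psi(X')\le\mathbb E\psi(X)+2m\Big(\frac{6w}{\sqrt t}+\frac1t\Big)\le\mathbb E\psi(X)+\epsilon m.\qquad\square$$

## Appendix D. Proof of Proposition 4

We use the matrices of Appendix C, without padding. The *weight* of a step is the largest uninsured duration of an arc leaving its node. Weights add under products, and the finite entries of a matrix of weight $\ell$ lie in $[0,\ell]$. The total weight is at most $\sum_ad_a\le wT$.

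Call a family of weighted matrix functions of order at most $w$ *estimable* if, for every $\epsilon\in(0,1)$, there is $k$ with the following property. Each member $M$, of weight $\ell$, has a random estimate $\hat M$ with the same support and with finite entries in $[0,\ell]$. Each realization of $\hat M$ depends on at most $k$ coordinates, and $\mathbb E\|\hat M(x)-M(x)\|\le\epsilon\ell$ for all $x$. The norm is the largest absolute difference on the support.

Single steps are estimable, because each depends on at most $w$ coordinates. The following operations preserve estimability.

1. *Products of boundedly many factors.* Both errors and weights add. We may likewise take submatrices or largest entries, or assemble a matrix from estimable entries.
2. *Sums of any number of scalars.* Sample $\lceil\epsilon^{-2}\rceil$ terms independently, choosing term $i$ with probability $\ell_i/\ell$. Multiply the estimate of each by $\ell/\ell_i$, and average. Each sample lies in $[0,\ell]$, so the bias and the standard deviation of the average are both at most $\epsilon\ell$.
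3. *Uniform approximation.* It suffices that, for each $\epsilon$, all members lie within $\epsilon\ell$ of members of some estimable family with the same weights and supports.

We prove by induction on $h$ that the matrices $M_I$ with $|E_I|\le h$, over all networks covered by $w$ paths, form an estimable family. For $h<w$, the family is empty.

Let $E=E_I$. Scan $I$ from the left, closing a *piece* as soon as its support equals $E$. Each piece consists of an interval that is empty or has smaller support, followed by one step. The final remainder is also empty or has smaller support. By induction and operation 1, the pieces and the remainder are estimable. It remains to estimate the product of all pieces when there are at least two. In that case, $E$ is transitive.

*Entries within a class.* Fix a class $\mathcal C$ and a run of consecutive pieces. The $\mathcal C\times\mathcal C$ submatrix of their product is the product of their $\mathcal C\times\mathcal C$ submatrices, all of whose entries are finite. Let $t=\lceil1/\epsilon\rceil$. If the run has fewer than $t$ pieces, operation 1 applies.

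Otherwise, the pieces in some residue class modulo $t$ carry at most an $\epsilon$ fraction of the weight of the run. Replace their submatrices by the all-zero matrix $O$. This changes the product by at most their total weight. Every entry of $O\otimes M\otimes O$ equals the largest entry of $M$, so the new product has the form
$$M'\otimes(v+O)\otimes M''.$$
Here $M'$ and $M''$ are products of fewer than $t$ pieces, and the scalar $v$ is a sum of largest entries of such products. Operations 1–3 show that the within-class entries of all runs are estimable.

*All entries.* Let $\ell$ be the total weight of the pieces. Greedily divide them into at most $2w/\epsilon+1$ runs, each of which is a single piece or has weight at most $\epsilon\ell/w$. In the product of each run with several pieces, replace the finite entries between different classes by zero. Because a sequence of states changes class at most $w-1$ times, the overall product changes by at most $\epsilon\ell$. The modified factors are estimable by the preceding paragraph, and operations 1 and 3 complete the induction.

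Finally, estimate the product of all steps with accuracy $\min\{\theta/w,1/2\}$. Let $\varphi$ be the largest entry of the estimate, truncated at $T$. Then $\mathbb E|\varphi(x)-\psi(x)|\le\theta T$ for all $x$. □
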